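# Free knot splines without chaining: a short proof of the Stone–Huang rates of convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Stone and Huang (J. Statist. Plann. Inference 108 (2002) 219) obtained rates of convergence for maximum likelihood estimation in concave extended linear models when the estimation space is selected from a parametrized family. Their theorem assumes uniform curvature and fluctuation conditions, which they verified for free knot splines by chaining. We give a short, self-contained proof of the theorem, with two of its hypotheses removed, and of its application to splines. As in their work, the application concerns saturated models for density estimation and generalized regression, with tensor product splines subject to a mesh ratio bound and to growth conditions on the dimension and the approximation error. The main observation is that the unit balls of all these spline spaces lie in one ellipsoid. Chaining can therefore be replaced by the Cauchy–Schwarz inequality and a single union bound.

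*MSC:* primary 62G07; secondary 62G20, 62J12

*Keywords:* Concave likelihood; Free knot splines; Inverse inequality; Sobolev ellipsoid; Rates of convergence

## 1. Introduction

In an extended linear model, an unknown function such as a regression function or a log-density is estimated by maximizing a likelihood over a finite-dimensional linear space, usually a space of splines; see Stone et al. (1997). Suppose the log-likelihood is concave, and the space is fixed in advance with dimension $N_n$ and $L_\infty$ approximation error $\rho_n$. Huang (2001) showed under regularity conditions that the squared $L_2$ error is then $O_P(\rho_n^2+N_n/n)$. Huang and Su (2021) extended this theory to penalized splines.

Stone and Huang (2002), cited below as SH, let the likelihood also choose the space from a family $\mathbb G_\gamma$, $\gamma\in\Gamma$. Their main result, Proposition 2.1, makes two assertions under suitable conditions. First, the fixed-space rate holds uniformly in $\gamma$, with no logarithmic loss. Second, the selected estimate has squared error of order $\inf_\gamma\rho_{n\gamma}^2+N_n(\log n)/n$. This theory is also the subject of Chapter 12 of Hansen et al. (2006).

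Most of the work in SH goes into checking the conditions when $\gamma$ is a vector of knots. They use an enlarged class of knot sequences, a hierarchy of nets, perturbation bounds in three norms, and Hölder continuity in $\gamma$ of the maximizer of the expected log-likelihood. These feed three chaining arguments (their Lemmas 4.2, 4.3 and 4.6).

The purpose of this paper is to prove the general result and its spline applications without that apparatus. The mesh condition of SH implies that a univariate spline satisfies $\|g'\|_2\le MN_n\|g\|_2$, wherever its knots are. Hence the unit balls of all the spaces lie in one ellipsoid, whose squared semiaxes sum to $O(N_n)$, and this remains true for tensor products. On an ellipsoid, linear and quadratic empirical processes are controlled by a variance calculation. This gives the bounds in which no logarithm is allowed. The remaining terms can afford a logarithm, and one crude net handles them all.

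Nothing is lost in generality. Conditions 2.2(i) and 2.6(i) of SH turn out to be unnecessary, and so does their Condition 4.1 in density estimation. We do not settle their question of whether the factor $\log n$ is needed. For sharp logarithmic factors in Gaussian regression without a mesh ratio bound, see Shen et al. (2020).

Several ingredients are borrowed. Localization by concavity is the method of Stone (1986) and Huang (2001), and our Theorem 2.3 condenses the likelihood comparison in Theorem 2.3 of SH. Inverse inequalities for splines are classical. The weighted Cauchy–Schwarz argument of Lemma 4.1 comes from the theory of penalized likelihood, where the penalty supplies the ellipsoid; see Silverman (1982), Gu (2013, Chapter 9) and Huang and Su (2021). Bernstein's inequality on a net is standard, and SH use it for their Condition 2.6. What we believe to be new is the use of a common ellipsoid to obtain uniformity over free knots, together with the splitting (4.3) of the score, which removes the need to study how maximizers depend on $\gamma$.

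The general result is proved in Section 2. Section 3 states the two properties of splines that we need, and Section 4 treats density estimation and generalized regression. The two spline lemmas are proved in Appendix A. No result of SH or of Huang (2001) is used.

We write $a\lesssim b$ if $a\le Mb$ for a nonrandom constant $M$ that does not depend on $n$, on $\gamma$, or on the functions being varied. A statement holds *with high probability* if it holds on an event, the same for all $\gamma$ and all the functions concerned, whose probability tends to one. Thus "$|V_n|\lesssim b_n$ with high probability" is what SH denote by $V_n=\bar O_P(b_n)$. Outer probability is understood where necessary. The supremum norm is $\|\cdot\|_\infty$, and the Lebesgue $L_2$ norm is $\|\cdot\|_2$. Finally, $E_n$ is the sample average and $\nu_n=E_n-E$.

## 2. Main results

### 2.1. Setup and statement

Let $W_1,\dots,W_n$ be independent copies of $W$. Let $\mathbb H$ be a linear space of functions on a compact set $\mathcal U$, with a norm satisfying $\|h\|\le\|h\|_\infty$. Given a log-likelihood $l(h,W)$ that is concave in $h$, put $\ell(h)=E_n\,l(h,W)$ and $\Lambda(h)=E\,l(h,W)$. Let $\eta^*$ maximize $\Lambda$ over $\mathbb H$.

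Let $\mathbb G_\gamma$, $\gamma\in\Gamma$, be subspaces of $\mathbb H$ that consist of bounded functions and have a common finite dimension $N_n\ge1$. The spaces and the compact Euclidean set $\Gamma$ may depend on $n$. Put

$$A_{n\gamma}=\sup_{0\ne g\in\mathbb G_\gamma}\frac{\|g\|_\infty}{\|g\|}\ge1,\qquad \rho_{n\gamma}=\min_{g\in\mathbb G_\gamma}\|g-\eta^*\|_\infty,\qquad \varepsilon_n^2=\frac{N_n\log n}{n}.$$

Write $\bar\eta_\gamma$ and $\hat\eta_\gamma$ for the maximizers of $\Lambda$ and $\ell$ over $\mathbb G_\gamma$, and $\hat\gamma$ for any maximizer of $\ell(\hat\eta_\gamma)$ over $\Gamma$.

**Proposition 2.1.** *Assume Conditions 2.1–2.5 below, and suppose that*

$$\sup_\gamma A_{n\gamma}\rho_{n\gamma}\to0,\qquad \sup_\gamma A_{n\gamma}^2N_n/n\to0. \tag{2.1}$$

(i) *For large $n$, every $\bar\eta_\gamma$ exists and is unique, and $\|\bar\eta_\gamma-\eta^*\|^2\lesssim\rho_{n\gamma}^2$.*

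(ii) *With high probability, every $\hat\eta_\gamma$ exists and is unique. Also, $\sup_\gamma\|\hat\eta_\gamma-\bar\eta_\gamma\|^2=O_P(N_n/n)$, and hence*

$$\sup_\gamma\frac{\|\hat\eta_\gamma-\eta^*\|^2}{\rho_{n\gamma}^2+N_n/n}=O_P(1).$$

(iii) *With high probability, $\hat\gamma$ exists and*

$$\|\hat\eta_{\hat\gamma}-\eta^*\|^2\lesssim\inf_\gamma\rho_{n\gamma}^2+\frac{N_n\log n}{n}.$$

Each condition is stated where it is first needed. Conditions 2.1–2.5 are, in order, Conditions 2.1, 2.2(ii), 2.4, 2.5 and 2.6(ii) of SH. Part (iii) implies their bound $O_P(\inf_\gamma\rho_{n\gamma}^2)+\bar O_P(\varepsilon_n^2)$, so the proposition contains theirs.

### 2.2. Uniform rates

**Lemma 2.1.** *Let $F$ be a real-valued concave function on a finite-dimensional space of bounded functions. Suppose that $F(g)<F(g_0)$ whenever $\|g-g_0\|_\infty=1$. Then $F$ attains its maximum, and every maximizer $g$ satisfies $\|g-g_0\|_\infty<1$.*

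**Proof.** The function $F$ is continuous, so the set $\{F\ge F(g_0)\}$ is closed and convex. It contains $g_0$ and misses the unit sphere about $g_0$. It therefore lies inside that sphere and is compact. □

**Condition 2.1.** The maximizer $\eta^*$ exists, and $\|\eta^*\|_\infty\le K_0$ for a constant $K_0$.

**Condition 2.2.** For bounded $h_1,h_2\in\mathbb H$, the function $\alpha\mapsto\Lambda(h_1+\alpha(h_2-h_1))$ is of class $C^2$. For each fixed $K$, if $\|h_1\|_\infty,\|h_2\|_\infty\le K$ and $0\le\alpha\le1$, then

$$\|h_2-h_1\|^2\lesssim-\frac{d^2}{d\alpha^2}\Lambda(h_1+\alpha(h_2-h_1))\lesssim\|h_2-h_1\|^2 .$$

Put $K_1=K_0+2$. The derivative of $\Lambda$ at $\eta^*$ vanishes in every bounded direction in $\mathbb H$. So Taylor's formula gives a constant $M\ge1$ such that

$$M^{-1}\|h-\eta^*\|^2\le\Lambda(\eta^*)-\Lambda(h)\le M\|h-\eta^*\|^2,\qquad h\in\mathbb H,\ \|h\|_\infty\le K_1. \tag{2.2}$$

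**Theorem 2.1** (Approximation error). *Assume Conditions 2.1 and 2.2 and (2.1). For large $n$, every $\bar\eta_\gamma$ exists and is unique, $\|\bar\eta_\gamma-\eta^*\|\lesssim\rho_{n\gamma}$, and $\|\bar\eta_\gamma-\eta^*\|_\infty\lesssim A_{n\gamma}\rho_{n\gamma}$.*

**Proof.** Let $n$ be so large that $(M+1)A_{n\gamma}\rho_{n\gamma}<1$ for all $\gamma$. Take $g_\gamma\in\mathbb G_\gamma$ with $\|g_\gamma-\eta^*\|_\infty=\rho_{n\gamma}$. If $g\in\mathbb G_\gamma$, $\|g-g_\gamma\|_\infty\le1$ and $\Lambda(g)\ge\Lambda(g_\gamma)$, then (2.2) gives

$$\|g-\eta^*\|\le M\rho_{n\gamma},\qquad\text{so}\qquad\|g-g_\gamma\|_\infty\le(M+1)A_{n\gamma}\rho_{n\gamma}<1 .$$

By Lemma 2.1, a maximizer exists and obeys these two bounds. It is unique by the strict concavity in Condition 2.2. □

**Condition 2.3.** For $\gamma\in\Gamma$ and $g_1,g_2\in\mathbb G_\gamma$, the function $\alpha\mapsto\ell(g_1+\alpha(g_2-g_1))$ is concave and of class $C^2$. In addition:

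(i) The score satisfies

$$S_n:=\sup_\gamma\sup_{0\ne g\in\mathbb G_\gamma}\frac1{\|g\|}\left|\frac{d}{d\alpha}\ell(\bar\eta_\gamma+\alpha g)\Big|_{\alpha=0}\right|=O_P\big((N_n/n)^{1/2}\big).$$

(ii) For each fixed $K$, with high probability,

$$\|g_2-g_1\|^2\lesssim-\frac{d^2}{d\alpha^2}\ell(g_1+\alpha(g_2-g_1))$$

for all $\gamma$, all $g_1,g_2\in\mathbb G_\gamma$ with $\|g_1\|_\infty,\|g_2\|_\infty\le K$, and $0\le\alpha\le1$.

**Theorem 2.2** (Estimation error). *Assume Conditions 2.1–2.3 and (2.1). With high probability, every $\hat\eta_\gamma$ exists and is unique, and*

$$\|\hat\eta_\gamma\|_\infty\le K_1,\qquad\|\hat\eta_\gamma-\bar\eta_\gamma\|\lesssim S_n,\qquad0\le\ell(\hat\eta_\gamma)-\ell(\bar\eta_\gamma)\lesssim S_n^2 .$$

**Proof.** By Theorem 2.1, $\|\bar\eta_\gamma\|_\infty\le K_0+1$ for large $n$. Taylor's formula gives a constant $M_1$ such that, with high probability,

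$$\ell(g)-\ell(\bar\eta_\gamma)\le S_n\|g-\bar\eta_\gamma\|-M_1^{-1}\|g-\bar\eta_\gamma\|^2$$

for all $\gamma$ and all $g\in\mathbb G_\gamma$ with $\|g-\bar\eta_\gamma\|_\infty\le1$. If the left side is nonnegative, then $\|g-\bar\eta_\gamma\|\le M_1S_n$, and the left side is at most $M_1S_n^2$. In that case also $\|g-\bar\eta_\gamma\|_\infty\le M_1S_n\sup_\gamma A_{n\gamma}$, which is less than 1 with high probability by (2.1). Now apply Lemma 2.1 with $g_0=\bar\eta_\gamma$. All maximizers are bounded by $K_1$, so Condition 2.3(ii) gives uniqueness. □

### 2.3. Selection of the parameter

**Condition 2.4.** For each $K$, the pairs $(\gamma,g)$ with $\gamma\in\Gamma$, $g\in\mathbb G_\gamma$ and $\|g\|_\infty\le K$ form a compact set on which $\ell(g)$ is continuous. (Functions carry the supremum norm.)

**Condition 2.5.** With high probability, for all $\gamma$,

$$\big|\ell(\bar\eta_\gamma)-\ell(\eta^*)-[\Lambda(\bar\eta_\gamma)-\Lambda(\eta^*)]\big|\lesssim\varepsilon_n\|\bar\eta_\gamma-\eta^*\|+\varepsilon_n^2 .$$

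**Theorem 2.3** (Parameter selection). *Assume Conditions 2.1–2.5 and (2.1), and put $d_\gamma=\|\bar\eta_\gamma-\eta^*\|$. With high probability, $\hat\gamma$ exists and $d_{\hat\gamma}^2\lesssim\inf_\gamma d_\gamma^2+\varepsilon_n^2$.*

**Proof.** With high probability, the conclusions of Theorem 2.2 and the bound in Condition 2.5 hold, and $S_n\le\varepsilon_n$. Work on this event. Since $\|\hat\eta_\gamma\|_\infty\le K_1$ for all $\gamma$, maximizing $\ell$ over the compact set in Condition 2.4 with $K=K_1$ produces a $\hat\gamma$.

The quantities $\ell(\eta^*)-\ell(\hat\eta_\gamma)$ and $\Lambda(\eta^*)-\Lambda(\bar\eta_\gamma)$ differ by at most a constant multiple of $\varepsilon_nd_\gamma+\varepsilon_n^2$. Hence they differ by at most $d_\gamma^2/(2M)+M_2\varepsilon_n^2$ for a constant $M_2$. By (2.2) and the definition of $\hat\gamma$, for every $\gamma$,

$$\frac{d_{\hat\gamma}^2}{2M}-M_2\varepsilon_n^2\le\ell(\eta^*)-\ell(\hat\eta_{\hat\gamma})\le\ell(\eta^*)-\ell(\hat\eta_\gamma)\le2Md_\gamma^2+M_2\varepsilon_n^2 .\qquad\square$$

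Proposition 2.1 follows from the three theorems and the triangle inequality, since $S_n^2=O_P(N_n/n)$ and $S_n\le\varepsilon_n$ with high probability.

## 3. Free knot splines and their tensor products

Let $\mathcal U$ be a product of $L$ compact intervals, rescaled to be $[0,1]^L$. For $1\le l\le L$, fix an order $m_l\ge2$ and a constant $\bar M_l\ge1$. Let the number of knots $J_l\ge1$ depend on $n$, and put $N_{nl}=J_l+m_l$.

Extend a knot sequence $0<\gamma_{l1}\le\dots\le\gamma_{lJ_l}<1$ by setting $\gamma_{lj}=0$ for $j\le0$ and $\gamma_{lj}=1$ for $j>J_l$. Let $\Gamma_l$, assumed nonempty, consist of the sequences whose spans $\Delta_{lj}=\gamma_{l,j-1}-\gamma_{l,j-m_l}$ satisfy

$$\Delta_{lj}\le\bar M_l\,\Delta_{lj'},\qquad2\le j,j'\le N_{nl}. \tag{3.1}$$

This is the mesh condition of SH. It allows up to $m_l-1$ knots to coincide.

For $\gamma\in\Gamma=\prod_l\Gamma_l$, let $\mathbb S_\gamma$ be the tensor product of the spline spaces with these orders and knots. Its dimension is $N_n=\prod_lN_{nl}$. Put

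$$\mathbb S=\bigcup_{\gamma\in\Gamma}\mathbb S_\gamma,\qquad\mathbb S(K)=\{g\in\mathbb S:\|g\|_\infty\le K\}.$$

Let $\varphi_0=1$ and $\varphi_k(u)=\sqrt2\cos\pi ku$, $k\ge1$, be the cosine basis of $L_2[0,1]$. For $k\in\{0,1,\dots\}^L$, put

$$\varphi_k(u)=\prod_l\varphi_{k_l}(u_l),\qquad a_k(g)=\int g\varphi_k,\qquad w_k=\prod_l\Big(1+\frac{k_l^2}{N_{nl}^2}\Big)^{-1}.$$

Comparison with an integral shows that

$$\sum_kw_k\le\prod_l(1+\pi N_{nl}/2)\le3^LN_n. \tag{3.2}$$

Neither $\varphi_k$ nor $w_k$ depends on $\gamma$. The next two lemmas are all that we need to know about splines.

**Lemma 3.1** (One ellipsoid). *For $g\in\mathbb S$,*

$$\sum_ka_k(g)^2/w_k\lesssim\|g\|_2^2. \tag{3.3}$$

*Moreover, $\sum_ka_k(g)\varphi_k$ converges absolutely and uniformly to $g$, and $\|g\|_\infty\lesssim N_n^{1/2}\|g\|_2$.*

**Lemma 3.2** (One net). *Fix $K$. The set $\{(\gamma,g):\gamma\in\Gamma,\ g\in\mathbb S_\gamma,\ \|g\|_\infty\le K\}$ is compact. If $n$ is large and $N_n\le n$, there is a finite set $\mathbb T\subset\mathbb S(K)$ with $\log\#\mathbb T\lesssim N_n\log n$ such that every member of $\mathbb S(K)$ is within $1/n$ of $\mathbb T$ in the supremum norm.*

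## 4. Verification of the conditions

Throughout this section, $U$ is a $\mathcal U$-valued function of $W$ whose density is bounded away from zero and infinity. We take $\|h\|^2=Eh^2(U)$, so that $\|\cdot\|$ and $\|\cdot\|_2$ are equivalent. Inside an expectation or a sample average, $h$ stands for $h(U)$.

As in SH, the model is saturated, so $\eta^*$ is the true function $\eta$. The estimation spaces are $\mathbb G_\gamma=\mathbb S_\gamma\cap\mathbb H$. In regression this is $\mathbb S_\gamma$. In density estimation one linear constraint lowers the dimension to $N_n-1$, which affects no rate. By Lemma 3.1, $A_{n\gamma}\lesssim N_n^{1/2}$, so (2.1) follows from

$$\delta_n:=N_n^{1/2}\sup_\gamma\rho_{n\gamma}\to0,\qquad N_n^2/n\to0. \tag{4.1}$$

For regression we also use the following condition. It is implied by Condition 4.1 of SH, in which the supremum runs over a larger class of knots.

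**Condition 4.1.** For some $a>0$, $\delta_n\lesssim N_n^{-a}\lesssim(\log n)^{-1/2}$.

**Theorem 4.1.** *For the spline spaces of Section 3, suppose that (4.1) holds. Then the hypotheses, and hence the conclusions, of Proposition 2.1 hold*

(a) *in density estimation, under Assumption 4.1;*

(b) *in generalized regression, under Assumptions 4.2–4.4 and Condition 4.1.*

The assumptions, stated in Sections 4.2 and 4.3, are those of SH.

### 4.1. Preliminary lemmas

The first lemma takes the place of chaining.

**Lemma 4.1.** *Let $Z$ be a fixed function of $W$ with $EZ^2<\infty$. Then*

$$\sup_{0\ne g\in\mathbb S}\frac{|\nu_n(Zg)|}{\|g\|}=O_P\Big(\sqrt{N_n/n}\Big),\qquad\sup_{0\ne g\in\mathbb S}\frac{|\nu_n(Zg^2)|}{\|g\|^2}=O_P\Big(\sqrt{N_n^2/n}\Big).$$

**Proof.** Expand $g$ in its cosine series. By the Cauchy–Schwarz inequality and (3.3),

$$[\nu_n(Zg)]^2\lesssim\|g\|^2\sum_kw_k[\nu_n(Z\varphi_k)]^2,$$

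$$[\nu_n(Zg^2)]^2\lesssim\|g\|^4\sum_{k,k'}w_kw_{k'}[\nu_n(Z\varphi_k\varphi_{k'})]^2 .$$

The two sums do not involve $g$ or $\gamma$. Each squared term in them has expectation at most $4^LEZ^2/n$. By (3.2), the sums have expectations $O(N_n/n)$ and $O(N_n^2/n)$. Apply Markov's inequality. □

We use Bernstein's inequality in the following form (Boucheron et al., 2013, Theorem 2.10). If $E|f(W)|^r\le\frac12r!\,vb^{r-2}$ for all integers $r\ge2$, then

$$P\big(|\nu_nf|>\sqrt{2vx/n}+bx/n\big)\le2e^{-x},\qquad x>0. \tag{4.2}$$

Call a function $\phi(t,W)$, $t\in\mathbb R$, *regular* if for every $K$ there are a function $Z$ of $W$ and a constant $M$ such that $E(e^{Z/M}\mid U)\le M$ and

$$|\phi(t,W)|\le Z,\qquad|\phi(t,W)-\phi(s,W)|\le Z|t-s|\qquad\text{for }|s|,|t|\le K.$$

We abbreviate $\phi(h(U),W)$ to $\phi(h)$.

**Lemma 4.2.** *Let $\phi$ be regular, let $\eta$ be bounded, and suppose that $N_n^2/n\to0$. Fix $K\ge\|\eta\|_\infty$. With high probability, for all $g,h\in\mathbb S(K)$,*

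$$\big|\nu_n\{g[\phi(h)-\phi(\eta)]\}\big|\lesssim\varepsilon_n\|g(h-\eta)\|+\varepsilon_n^2\|g(h-\eta)\|_\infty+1/n .$$

**Proof.** Write $f=g[\phi(h)-\phi(\eta)]$ and $q=g(h-\eta)$. Then $|f|\le Z|q|$ and $E(Z^r\mid U)\le r!\,M^{r+1}$. So (4.2) applies with $v=2M^3\|q\|^2$ and $b=M\|q\|_\infty$.

Let $\mathbb T$ be the net of Lemma 3.2, and take $x=\log[n(\#\mathbb T)^2]\lesssim n\varepsilon_n^2$. Outside an event of probability at most $2/n$, the asserted bound holds for all $g,h\in\mathbb T$.

For general $g$ and $h$, pass to the nearest points of $\mathbb T$. This changes $q$ by at most $3K/n$ and $f$ by at most $3KZ/n$. Hence it changes $\nu_nf$ by at most $3K(E_nZ+EZ)/n$. The result follows, since $\varepsilon_n\to0$ and $E_nZ\le EZ+1$ with high probability. □

The next lemma verifies the two fluctuation conditions in both contexts at once.

**Lemma 4.3.** *Assume Conditions 2.1 and 2.2 and (4.1). Suppose that $\ell(h)-\Lambda(h)=\nu_n\lambda(h)$ for bounded $h\in\mathbb H$, where $\lambda(t,W)$ and $\lambda'=\partial\lambda/\partial t$ are regular. Then Condition 2.5 holds. If $\lambda'$ does not depend on $t$, or if Condition 4.1 holds, then Condition 2.3(i) holds as well.*

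**Proof.** By Theorem 2.1, $\|\bar\eta_\gamma-\eta\|_\infty\lesssim\delta_n$, so $\bar\eta_\gamma\in\mathbb S(K_1)$ for large $n$. Lemma 4.2 with $\phi=\lambda$, $g=1$ and $h=\bar\eta_\gamma$ gives Condition 2.5.

Now let $g\in\mathbb G_\gamma$ be scaled so that $\|g\|_\infty=1$. Then $1/\|g\|\lesssim N_n^{1/2}$ by Lemma 3.1. The derivative of $\Lambda$ at $\bar\eta_\gamma$ in the direction $g$ is zero, so by dominated convergence

$$\frac{d}{d\alpha}\ell(\bar\eta_\gamma+\alpha g)\Big|_{\alpha=0}=\nu_n\{g\lambda'(\eta)\}+\nu_n\{g[\lambda'(\bar\eta_\gamma)-\lambda'(\eta)]\}. \tag{4.3}$$

By Lemma 4.1 with $Z=\lambda'(\eta)$, the first term is $\|g\|\,O_P((N_n/n)^{1/2})$, uniformly in $\gamma$ and $g$.

The second term vanishes if $\lambda'$ does not depend on $t$. Otherwise apply Lemma 4.2 with $\phi=\lambda'$. With high probability, the absolute value of this term divided by $\|g\|$ is at most a constant multiple of

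$$\varepsilon_n\delta_n+N_n^{1/2}\Big(\varepsilon_n^2\delta_n+\frac1n\Big)=\sqrt{\frac{N_n}n}\left[\delta_n\sqrt{\log n}+\frac{\delta_nN_n\log n+1}{\sqrt n}\right].$$

Condition 4.1 gives $\delta_n\sqrt{\log n}\lesssim1$. Together with (4.1), it also gives $\delta_nN_n\lesssim N_n^{1-a}\lesssim\max(1,n^{(1-a)/2})$. So the bracket is bounded. □

In both contexts below, $\ell$ is continuous in the supremum norm on bounded functions, and $\mathbb H$ is closed under uniform limits. Condition 2.4 therefore follows from Lemma 3.2. It remains to check Conditions 2.1, 2.2 and 2.3(ii), and to identify $\lambda$. For bounded $h_1,h_2\in\mathbb H$, write $v=h_2-h_1$ and $h_\alpha=h_1+\alpha v$.

### 4.2. Density estimation

Let $W=U$ have density $f_U$, and let $\mathbb H$ consist of the square integrable functions with integral zero. The log-likelihood is $l(h,W)=h(U)-c(h)$, where $c(h)=\log\int e^h$.

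**Assumption 4.1.** The function $\log f_U$ is bounded on $\mathcal U$.

**Proof of Theorem 4.1(a).** By the information inequality, the bounded function $\eta=\log f_U-\int\log f_U$ maximizes $\Lambda$. This is Condition 2.1. The second derivative of $c(h_\alpha)$ is a variance, so

$$-\frac{d^2}{d\alpha^2}\ell(h_\alpha)=-\frac{d^2}{d\alpha^2}\Lambda(h_\alpha)=\min_{t\in\mathbb R}\int(v-t)^2e^{h_\alpha-c(h_\alpha)} .$$

If $\|h_\alpha\|_\infty\le K$, the weight lies between $e^{-2K}$ and $e^{2K}$. Also, $\min_t\int(v-t)^2=\|v\|_2^2$ because $\int v=0$. This proves concavity and Conditions 2.2 and 2.3(ii). Finally, Lemma 4.3 applies with $\lambda(t,W)=t$. □

### 4.3. Generalized regression

Let $\exp[B(t)y-C(t)]\Psi(dy)$, $t\in\mathbb R$, be an exponential family of probability distributions on $\mathbb R$. Here $B$ is of class $C^2$ with $B'>0$, and $\Psi$ is not concentrated at a point. Then $C$ is of class $C^2$, and the mean of the distribution is $A(t)=C'(t)/B'(t)$.

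Let $W=(X,Y)$ and $U=X$, let $\mathbb H$ consist of all square integrable functions, and put $l(h,W)=B(h(X))Y-C(h(X))$. Write $\kappa(t,y)=C''(t)-B''(t)y$.

**Assumption 4.2.** The measure $\Psi$ is carried by an interval $I$, and $\kappa(t,y)>0$ for all $t$ when $y$ is interior to $I$. If $I$ is bounded, the same is true for at least one endpoint $y$.

**Assumption 4.3.** Almost surely $Y\in I$, and $\mu(x):=E(Y\mid X=x)=A(\eta(x))$ for a bounded function $\eta$.

**Assumption 4.4.** The density of $X$ exists and is bounded away from zero and infinity on $\mathcal U$. For some constant $M$, $E(e^{|Y-\mu(X)|/M}\mid X)\le M$.

**Proof of Theorem 4.1(b).** The function $A$ is continuous, with values in the interior of $I$. So $\mu$ takes its values in a compact subset of that interior. By the information inequality, $B(t)\mu(x)-C(t)$ is largest at $t=\eta(x)$, which gives Condition 2.1. Next,

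$$-\frac{d^2}{d\alpha^2}\Lambda(h_\alpha)=E[v^2\kappa(h_\alpha,\mu)],\qquad-\frac{d^2}{d\alpha^2}\ell(h_\alpha)=E_n[v^2\kappa(h_\alpha,Y)]. \tag{4.4}$$

Condition 2.2 follows from the first identity, since $\kappa$ is continuous and positive on the relevant compact set. The second identity shows that $\ell$ is concave, since $\kappa(t,y)\ge0$ for $y$ in the closure $\bar I$.

Lemma 4.3 applies with $\lambda(t,W)=B(t)Y-C(t)$. Indeed, $\lambda$ and $\lambda'$ are regular, with $Z$ a multiple of $1+|Y|$.

Only Condition 2.3(ii) is left. Put $z(y)=\min_{|t|\le K}\kappa(t,y)$. This function is continuous, is nonnegative on $\bar I$, and satisfies $|z(y)|\lesssim1+|y|$. By Assumption 4.2, it is positive on $\bar I$ except possibly at one endpoint. We take this to be the left endpoint, the other case being symmetric.

Choose $y_0$ interior to $I$ and $\tau>0$ with $\mu\ge y_0+\tau$. Let the constant $D$ bound $\operatorname{var}(Y\mid X)$. The one-sided Chebyshev inequality gives

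$$P(Y\ge y_0\mid X)\ge\frac{\tau^2}{\tau^2+D}.$$

For a large constant $y_1$, Chebyshev's inequality makes $P(Y>y_1\mid X)$ at most half of this bound. Since $z$ has a positive minimum on $[y_0,y_1]\cap\bar I$, we get $E[z(Y)\mid X]\ge c_0$ for a constant $c_0>0$.

Now use the second part of Lemma 4.1, with $Z=z(Y)$, and (4.1). With high probability,

$$E_n[z(Y)v^2]\ge c_0\|v\|^2-|\nu_n(z(Y)v^2)|\ge\tfrac12c_0\|v\|^2\qquad\text{for all }v\in\mathbb S .$$

In view of (4.4), this proves Condition 2.3(ii). □

Least squares regression is the case $B(t)=2t$, $C(t)=t^2$, $I=\mathbb R$.

## Appendix A. Proofs of the lemmas in Section 3

First let $L=1$, drop the index $l$, and write $N=J+m$. For $1\le j\le N$, let $B_{\gamma j}$ be the normalized B-spline of order $m$ with knots $\gamma_{j-m},\dots,\gamma_j$. These functions form a basis of $\mathbb S_\gamma$. For $2\le j\le N$, let $\tilde B_{\gamma j}$ be the normalized B-spline of order $m-1$ with knots $\gamma_{j-m},\dots,\gamma_{j-1}$. Each of the two families is nonnegative and sums to one on $[0,1]$.

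We use three classical facts, each about a single knot sequence; see de Boor (1976) for a survey.

**(B1)** (Curry and Schoenberg, 1966.) Let $(\theta_1,\dots,\theta_m)$ be uniformly distributed on the simplex $\{\theta_i\ge0,\ \sum_i\theta_i=1\}$. For $2\le j\le N$, the variable $\sum_i\theta_i\gamma_{j-i}$ has density $p_{\gamma j}=(m-1)\tilde B_{\gamma j}/\Delta_j$.

**(B2)** (The differentiation formula, in integrated form.) Let $F_{\gamma j}$ be the distribution function of $p_{\gamma j}$, and put $F_{\gamma1}=1$ and $F_{\gamma,N+1}=0$. Then $B_{\gamma j}=F_{\gamma j}-F_{\gamma,j+1}$ on $[0,1]$.

**(B3)** (DeVore and Lorentz, 1993, Chapter 5, Theorem 4.2.) There is a constant $D_m$, depending only on $m$, such that

$$\sum_jb_j^2(\gamma_j-\gamma_{j-m})\le D_m\Big\|\sum_jb_jB_{\gamma j}\Big\|_2^2 .$$

The spans $\Delta_2,\dots,\Delta_N$ sum to $m-1$. Hence (3.1) gives

$$\Delta_j\ge\frac{m-1}{\bar MN},\qquad\text{and so}\qquad\sum_jp_{\gamma j}\le\bar MN. \tag{A.1}$$

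For general $L$, the symbol $B_{\gamma j}$ denotes a product of univariate B-splines, and $j$ is a multi-index.

**Proof of Lemma 3.1.** Let $L=1$ and $g=\sum_jb_jB_{\gamma j}$. Each difference $\gamma_j-\gamma_{j-m}$ is at least as large as one of the spans. So (B3) and (A.1) give

$$\sum_jb_j^2\lesssim N_n\|g\|_2^2. \tag{A.2}$$

By (B2), $g$ is absolutely continuous and $g'=\sum_{j\ge2}(b_j-b_{j-1})p_{\gamma j}$. The Cauchy–Schwarz inequality, (A.1) and (A.2) yield

$$\|g'\|_2^2\le\bar MN\sum_{j\ge2}(b_j-b_{j-1})^2\int p_{\gamma j}\le4\bar MN\sum_jb_j^2\lesssim N^2\|g\|_2^2 .$$

For $k\ge1$, integration by parts gives $\pi k\,a_k(g)=-\int g'(u)\sqrt2\sin(\pi ku)\,du$. By Bessel's inequality,

$$\sum_k(1+k^2/N^2)\,a_k(g)^2\le\|g\|_2^2+N^{-2}\|g'\|_2^2\lesssim\|g\|_2^2 .$$

This is (3.3) for $L=1$.

For general $L$, regard $\sum_jb_j^2$, $\|g\|_2^2$ and $\sum_ka_k(g)^2/w_k$ as quadratic forms in $b$. The matrix of each is the Kronecker product of the corresponding univariate matrices. Kronecker products preserve the ordering of positive semidefinite matrices. Hence (A.2) and (3.3) hold for every $L$.

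Finally, (3.2), (3.3) and the Cauchy–Schwarz inequality give $\sum_k|a_k(g)|\lesssim N_n^{1/2}\|g\|_2$. The remaining assertions follow, because $|\varphi_k|\le2^{L/2}$ and $g$ is continuous. □

**Proof of Lemma 3.2.** Let $\gamma,\tilde\gamma\in\Gamma$ differ by at most $t$ in each coordinate. When $L=1$, the corresponding variables in (B1) differ by at most $t$. Therefore

$$F_{\gamma j}(u-t)\le F_{\tilde\gamma j}(u)\le F_{\gamma j}(u+t).$$

By (A.1) and (B2), $\|B_{\gamma j}-B_{\tilde\gamma j}\|_\infty\le2\bar MNt$. B-splines take values in $[0,1]$, so $\|B_{\gamma j}-B_{\tilde\gamma j}\|_\infty\lesssim N_nt$ for every $L$. Writing $g_{\gamma,b}=\sum_jb_jB_{\gamma j}$, we obtain

$$\|g_{\gamma,b}-g_{\tilde\gamma,\tilde b}\|_\infty\lesssim N_nt\sum_j|b_j|+\max_j|b_j-\tilde b_j|. \tag{A.3}$$

Let $\Theta=\{(\gamma,b):\gamma\in\Gamma,\ \|g_{\gamma,b}\|_\infty\le K\}$. By (A.2), $\sum_j|b_j|\lesssim N_n$ on $\Theta$. The set $\Gamma$ is compact, since (3.1) is a closed condition and (A.1) keeps the knots away from 0 and 1. By (A.3), $\Theta$ is then closed and bounded, and its image under $(\gamma,b)\mapsto(\gamma,g_{\gamma,b})$ is compact. This is the first assertion.

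Suppose now that $N_n\le n$. Then $\Theta$ lies in a cube of side $O(n)$ and dimension at most $(L+1)N_n$. By (A.3), the map $(\gamma,b)\mapsto g_{\gamma,b}$ is Lipschitz on $\Theta$ with constant $O(n^2)$. Cut the cube into cubes of side $n^{-4}$, and choose a point of $\Theta$ in each one that meets $\Theta$. Let $\mathbb T$ consist of the corresponding splines. Then $\log\#\mathbb T\lesssim N_n\log n$. Every member of $\mathbb S(K)$ is within $O(n^{-2})$ of $\mathbb T$, and hence within $1/n$ for large $n$. □
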